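# Hyperspectral Super-Resolution with Overestimated Ranks: Band and Pixel Thresholds for the Coupled LMN Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution fuses a hyperspectral image (HSI) with a multispectral image (MSI). Ding and Fu model the scene as a sum of $R$ terms of multilinear rank $(L,M,N)$ and analyze recovery when these four numbers are known. We study how far such a guarantee extends when they are overestimated. We assume known degradation operators, $R\ge2$, and generic factors whose concatenations have full column rank.

Our main result concerns fits with a positive definite Tikhonov penalty. It asks that the best fit near the true terms be accurate, however large the fitted ranks are. Let the HSI have $xL\times xM$ pixels and the MSI have $K$ bands. This local guarantee fails if $K<N$, has threshold $x=(2N/K-1)R+O(K\sqrt R)$ if $N\le K<2N$, and holds exactly for $x\ge\max\{2,\sqrt R\}$ if $K\ge 2N$. Without a penalty, one extra term destroys recoverability. So does raising two of the three ranks by one, when $K<NR$.

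The proofs use a closed formula for the generic rank of a block Khatri–Rao product with blocks of equal size. The boundary of its full-rank region contains staircases, which are infinite for $R\ge4$. Consequently, the pixel condition in the existing LMN theorem needs a correction.

**Key words.** hyperspectral super-resolution, endmember variability, block-term decomposition, rank overestimation, recoverability.

## 1. Introduction

An HSI has many bands and few pixels, and an MSI has the reverse. Hyperspectral super-resolution (HSR) combines them into a super-resolution image (SRI). The task is underdetermined, so recovery requires a model. Coupled tensor decomposition gives guarantees under the canonical polyadic [2], Tucker [3], and rank-$(L,L,1)$ [4] models. The last of these has recently been extended to unregistered images [5].

Ding and Fu [1] allow the spectrum of a material to vary across pixels. They assign to each of $R$ materials a term of multilinear rank $(L,M,N)$, which gives the LMN model of [6]. The rank $N$ measures the variability of the material's spectrum.

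### 1.1. Challenges in HSR with Unknown Ranks

The guarantees of [1] fit the model with the true ranks, and [1] leaves the automatic choice of ranks open. A common practice is to overestimate them and let a penalty remove the excess [8, 10]. Even quadratic penalties on the factors promote low rank [9, 10].

HSR presents a particular obstacle to this practice: some rank-one tensors are invisible to both sensors. Spare rank can carry such a tensor without changing the fit. Arguments based on restricted isometry are therefore unavailable, and it is unclear whether a penalty can help.

### 1.2. Contributions

All recovery results assume known degradation operators and the size conditions (2.2).

- **The Exact Pixel Condition.** We compute the generic rank of the block Khatri–Rao product with equal blocks (Theorem 3.1). The count $I_{\rm H}J_{\rm H}\ge LMR$ used in [1] must be replaced by a staircase condition.

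- **Limits of Unregularized Fits.** We show that very small overestimates destroy recoverability. We classify all overestimates when $L=M\ge N\ge3$, $2N\le K_{\rm M}<NR$, and the staircase condition holds (Theorem 3.2).

- **Thresholds for Regularized Fits.** A positive definite Tikhonov penalty can restore local recoverability for arbitrarily large fitted ranks (Theorem 4.2). This needs at least $N$ multispectral bands. For $I_{\rm H}/L=J_{\rm H}/M$, fixed $N$, and large $R$, it needs order $LMR^2$ HSI pixels below $2N$ bands and $LMR$ pixels from $2N$ bands on. We determine the leading constant in the first regime and the exact threshold in the second.

**Notation.** Tensors are underlined, $\circ$ is the outer product, and $\|\cdot\|$ is the Frobenius norm. We write $[\underline D;A,B,C]=\underline D\times_1A\times_2B\times_3C$. A *fiber* is a mode-3 fiber. Expressions such as $A\underline XB^\top$ are taken band by band. "Almost surely" refers to any absolutely continuous joint distribution of the factors. Finally, $t_+=\max\{t,0\}$.

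## 2. Background

### 2.1. Problem Setting

A *scene* consists of the factors of an SRI

$$\underline Y_{\rm S}=\sum_{r=1}^R\underline T_r\in\mathbb R^{I_{\rm M}\times J_{\rm M}\times K_{\rm H}},\qquad \underline T_r=[\underline D_r;A_r,B_r,C_r],\quad \underline D_r\in\mathbb R^{L\times M\times N}.$$

The HSI and MSI are the two components of

$$\mathcal P(\underline Y_{\rm S})=(\underline Y_{\rm S}\times_1P_1\times_2P_2,\ \underline Y_{\rm S}\times_3P_{\rm M}).\tag{2.1}$$

The known matrices $P_1,P_2,P_{\rm M}$ have full row rank, with $I_{\rm H}<I_{\rm M}$, $J_{\rm H}<J_{\rm M}$, and $K_{\rm M}<K_{\rm H}$ rows. Fix unit vectors $h_1,h_2,h_3$ in their respective kernels. We assume throughout that

$$\begin{gathered}R\ge2,\quad I_{\rm M}\ge LR,\quad J_{\rm M}\ge MR,\quad K_{\rm H}\ge NR,\\ L\le MN,\quad M\le LN,\quad N\le LM.\end{gathered}\tag{2.2}$$

Almost surely, the first line makes $A=[A_1,\dots,A_R]$, and likewise $B$ and $C$, of full column rank. The second line gives each term multilinear rank exactly $(L,M,N)$. Let $\mathcal A_r,\mathcal B_r,\mathcal C_r$ be the ranges of $A_r,B_r,C_r$. A tilde denotes degradation, as in $\tilde A=P_1A$, $\tilde B=P_2B$, and $\tilde{\mathcal C}_r=P_{\rm M}\mathcal C_r$.

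A *fitted format* is a tuple $(\hat L,\hat M,\hat N,\hat R)\ge(L,M,N,R)$. A fit $\theta$ consists of the factors of $\hat R$ terms $\underline{\hat T}_r$ with cores of size $\hat L\times\hat M\times\hat N$. Its SRI is $\underline{\hat Y}=\sum_r\underline{\hat T}_r$. The fit is *exact* if $\mathcal P(\underline{\hat Y})=\mathcal P(\underline Y_{\rm S})$.

### 2.2. Existing Results and Tools

For known operators and ranks, [1, Theorem 3.3] asserts recovery if $I_{\rm M}\ge LR$, $J_{\rm M}\ge MR$, $I_{\rm H}J_{\rm H}\ge LMR$, and $LM\ge N\ge\kappa$, where

$$\kappa=\max\{3,\lceil L/M\rceil+\lceil M/L\rceil\}.$$

The proof identifies $\mathcal A_r$ and $\mathcal B_r$ from the MSI using [7], and then inverts the block Khatri–Rao product

$$\Gamma=[\tilde B_1\otimes\tilde A_1,\dots,\tilde B_R\otimes\tilde A_R].\tag{2.3}$$

Citing [6], it takes the generic rank of $\Gamma$ to be $\min\{I_{\rm H}J_{\rm H},LMR\}$. The condition $K_{\rm M}\ge2N$ appears in [1] only as a sufficient condition for unknown spatial operators. For a single Tucker term, nonuniqueness caused by invisible components is proved in [3, Theorem V.1].

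The generic rank of $\Gamma$ is a quantity from the theory of quiver representations, for which Schofield [12] gives a recursive algorithm. Our closed formula combines his dimension count with the dualities of tight fusion frames [14, 15].

## 3. Exact Fits with Overestimated Ranks

### 3.1. The Pixel Condition Is a Staircase

Put $u_0=0$ and $u_{j+1}=R/(R-u_j)$, stopping if $u_j=R$. Define

$$\Sigma_R=\{u_j\}_j\cup\{R-u_j\}_j\cup\{\alpha:\alpha(R-\alpha)\ge R\}.$$

This set was found by Kruglyak, Rabanovich, and Samoĭlenko [13] in their study of sums of projections. We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $R\ge4$, the $u_j$ increase to the smaller root of $\alpha(R-\alpha)=R$.

The set $\Sigma_R$ is closed and contains the integers $0,\dots,R$. Its nonzero part is invariant under $\alpha\mapsto R/\alpha$. A *gap* is a component of $[0,R]\setminus\Sigma_R$.

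**Theorem 3.1 (Generic rank).** *Let $A_r\in\mathbb R^{I\times L}$ and $B_r\in\mathbb R^{J\times M}$, $1\le r\le R$, be generic, with $L\le I$ and $M\le J$. Let $\nu$ be the nullity of $[B_1\otimes A_1,\dots,B_R\otimes A_R]$. If $RL/I$ and $J/M$ lie in a common gap $(u,v)$, then*

$$\nu=\frac{(RL-uI)(vM-J)}{v-u}.$$

*Otherwise $\nu=(RLM-IJ)_+$.*

*Proof.* See Appendix A. ∎

Hence $\Gamma$ almost surely has full column rank if and only if

$$\frac{RL}{I_{\rm H}}\le\alpha\le\frac{J_{\rm H}}M\quad\text{for some }\alpha\in\Sigma_R.\tag{S}$$

If $L>I_{\rm H}$ or $M>J_{\rm H}$, both statements are false, so the equivalence covers these cases too.

In the plane of $(I_{\rm H}/L,J_{\rm H}/M)$, condition (S) describes a union of quadrants with corners on the hyperbola $I_{\rm H}J_{\rm H}=LMR$. For $R=4$, the corners are

$$(1,4),\ (\tfrac43,3),\ (\tfrac32,\tfrac83),\ (\tfrac85,\tfrac52),\ \dots,$$

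their mirror images, and their limit $(2,2)$. If $I_{\rm H}/L=J_{\rm H}/M=x$, then (S) reads $x\ge\max\{2,\sqrt R\}$.

### 3.2. Recoverability Guarantees

Call a fitted format *safe* if, almost surely, every exact fit has $\underline{\hat Y}=\underline Y_{\rm S}$. Call it *unsafe* if, almost surely, the SRIs of exact fits include a whole line.

**Theorem 3.2.** *Assume (2.2).*

*(a) Consider the format $(L,M,\hat N,R)$, where $\hat N>N$ or $\hat N=N=LM$. It is unsafe if (S) fails. It is safe if (S) holds and $\min\{N,K_{\rm M}\}\ge\kappa$.*

*(b) A format is unsafe if $\hat R>R$, or if it overestimates $N$ and one of $L,M$. If $K_{\rm M}<NR$, it is also unsafe when it overestimates both $L$ and $M$.*

*(c) Suppose that $L=M\ge N\ge3$, $2N\le K_{\rm M}<NR$, and (S) holds. Then a format is safe if and only if $\hat R=R$ and at most one of $L,M,N$ is overestimated. The size of that overestimate is unrestricted.*

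*Proof.* See Appendix B. ∎

**Remark 3.3.** The case $N=LM$ shows that [1, Theorem 3.3] needs (S) even with the true ranks. Take $R=L=M=2$, $N=4$, $I_{\rm H}=J_{\rm H}=3$, and $I_{\rm M}=J_{\rm M}=6$, which satisfy its hypotheses. Two planes in $\mathbb R^3$ meet, so there are nonzero $a_r\in\mathcal A_r$ and $b_r\in\mathcal B_r$ with $P_1a_1=P_1a_2$ and $P_2b_1=P_2b_2$. Add $a_1\circ b_1\circ h_3$ to $\underline T_1$ and subtract $a_2\circ b_2\circ h_3$ from $\underline T_2$. The SRI changes, but the observations do not, and the ranks remain at most $(2,2,4)$.

## 4. Regularized Fits with Overestimated Ranks

### 4.1. Formulation

Let $y$ be the observed pair, with $\|y-\mathcal P(\underline Y_{\rm S})\|\le\sigma$. For $\lambda>0$, consider

$$\begin{aligned}F(\theta)&=\tfrac12\|y-\mathcal P(\underline{\hat Y})\|^2+\lambda\psi(\theta),\\ \psi(\theta)&=\sum_{r=1}^{\hat R}\Big(\|H_1\hat A_r\|^2+\|H_2\hat B_r\|^2+\|H_3\hat C_r\|^2+\|\underline{\hat D}_r\|^2\Big).\end{aligned}\tag{4.1}$$

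The $H_i$ are any fixed matrices of full column rank. This covers the quadratic version of the smoothness penalty of [1] with an arbitrarily small ridge added. Without the ridge, an extra term could carry any multiple of the invisible tensor $\mathbf 1\circ h_2\circ h_3$ at arbitrarily small cost.

Put $\underline T_r=0$ for $r>R$, and define

$$d(\theta)=\sum_{r=1}^{\hat R}\|\underline{\hat T}_r-\underline T_r\|\ \ge\ \|\underline{\hat Y}-\underline Y_{\rm S}\|.$$

**Definition 4.1 (Local recoverability).** A scene is *locally recoverable* if there are $\rho,c>0$ with the following property. For every fitted format, every $\lambda>0$, and all $\sigma$ and $y$ as above, every minimizer of $F$ on $\{d\le\rho\}$ satisfies

$$d(\theta)\le c\,(\sigma+\lambda)^2/\lambda.$$

For small $\sigma$ and $\lambda=\sigma$, these minimizers are interior points. They are thus local minimizers of $F$ with error $O(\sigma)$. The constants may depend on the scene, but not on the fitted format.

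We say that the local guarantee *holds* if almost every scene is locally recoverable. We say that it *fails* if some nonempty open set of scenes contains no locally recoverable scene.

### 4.2. Recoverability Thresholds

**Theorem 4.2.** *Assume (2.2), and let $H_1,H_2,H_3$ have full column rank.*

*(a) If $K_{\rm M}<N$, the local guarantee fails.*

*(b) If $N\le K_{\rm M}<2N$, put $\gamma=2N/K_{\rm M}-1$. The local guarantee fails if*

$$\max\{I_{\rm H}/L,\ J_{\rm H}/M\}<\gamma R,$$

*and it holds if*

$$\min\{I_{\rm H}/L,\ J_{\rm H}/M\}\ge\min\{R,\ \gamma R+2K_{\rm M}\sqrt R\}.$$

*(c) If $K_{\rm M}\ge2N$, the local guarantee holds when (S) holds and fails otherwise.*

For $I_{\rm H}/L=J_{\rm H}/M$ and $R\ge4$, this gives the following thresholds. In the middle row, $N$ and $K_{\rm M}$ are fixed and $R\to\infty$.

| MSI bands | HSI pixels required |
|---|---|
| $K_{\rm M}<N$ | no number suffices |
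| $N\le K_{\rm M}<2N$ | $(\gamma^2+o(1))\,LMR^2$ |
| $K_{\rm M}\ge2N$ | $LMR$ |

Part (b) is exact when $K_{\rm M}=N$ and $I_{\rm H}/L=J_{\rm H}/M$. For example, the Pavia experiment of [1] has $R=K_{\rm M}=4$ and a $50\times50$ HSI. With $N=4$ and $2\le L=M\le50$, the local guarantee holds exactly for $L\le12$. With eight bands, it would hold exactly for $L\le25$.

The proof reduces local recoverability to linear algebra. Define

$$\mathcal E_r=\mathbb R^{I_{\rm M}}\otimes\mathcal B_r\otimes\mathcal C_r+\mathcal A_r\otimes\mathbb R^{J_{\rm M}}\otimes\mathcal C_r+\mathcal A_r\otimes\mathcal B_r\otimes\mathbb R^{K_{\rm H}}.$$

A perturbation of $\underline T_r$ of size $t$ within $\mathcal E_r$ changes its optimal penalty by $O(t)$. Any other direction costs at least order $t^{2/3}$. So only the spaces $\mathcal E_r$ need to be controlled by the data.

Complete $A$ and $B$ to bases with blocks $A_0$ and $B_0$, and expand a tensor as $\sum_{r,s=0}^RA_r\underline E_{rs}B_s^\top$. The space $\mathcal E_r$ consists of the tensors supported on block row $r$ and block column $r$ whose fibers outside $\underline E_{rr}$ lie in $\mathcal C_r$. As $\mathcal C_r\cap\mathcal C_s=0$ for $r\ne s$, the sum $\mathcal E=\sum_r\mathcal E_r$ is direct. Put

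$$\mathcal H=\mathcal E\cap\ker\mathcal P.$$

**Proposition 4.3.** *Under the assumptions of Theorem 4.2, the local guarantee holds if $\mathcal H=0$ for generic factors, and fails otherwise.*

*In the latter case, the following is true on a nonempty open set of scenes. For $\sigma=0$, sufficiently large fitted ranks, and every sufficiently small $\rho$, the minimizers of $F$ on $\{d\le\rho\}$ have SRI error bounded away from zero, uniformly in $\lambda$.*

Appendix C proves the proposition. Appendix D analyzes $\mathcal H$ and deduces Theorem 4.2.

**Remark 4.4.** The guarantee cannot be made global. Take a scene $\underline Y_0$ with $h_1\in\mathcal A_1$, $h_2\in\mathcal B_1$, and $h_3\in\mathcal C_1$. Put $\underline U=h_1\circ h_2\circ h_3$. Then $\underline Y_0+\mu\underline U$ is the SRI of a scene. For every nearby scene, the tensor $\underline Y_{\rm S}-\mu\underline U$ has the same observations and norm at most $\|\underline Y_0\|+1$. With sufficiently large fitted ranks, it has a representation whose penalty is bounded independently of $\mu$. For $\sigma=0$, the global minimizers of $F$ are therefore bounded independently of $\mu$ and $\lambda$. Their SRI error is $\mu-O(1)$.

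## 5. Conclusion and Future Works

Under (2.2), the conditions $I_{\rm H}J_{\rm H}\ge LMR$ and $K_{\rm M}\ge2N$ from [1] mark actual limits once the ranks are overestimated. The first, corrected to (S), is necessary for tolerating a single extra spectral rank. The second is where, for $I_{\rm H}/L=J_{\rm H}/M$, the pixel requirement of locally recoverable Tikhonov fits changes from quadratic to linear in $R$.

We have not determined the lower-order term in Theorem 4.2(b), or its threshold for unequal ratios $I_{\rm H}/L$ and $J_{\rm H}/M$. We also do not treat the nonconvex total variation penalty of [1], or show that an algorithm reaches the neighborhood in Definition 4.1.

## Appendix A. Proof of Theorem 3.1

Generic matrix ranks agree over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$. A *configuration* is a space $V$ with $R$ subspaces $\mathcal A_r$ of a common dimension. Its *slope* is $\sum_r\dim\mathcal A_r/\dim V$. It is *tight* if, for some inner product, the orthogonal projections onto the $\mathcal A_r$ sum to a multiple of the identity. That multiple is the slope.

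Put $S(a)=\{a\}$ if $a\in\Sigma_R$, and $S(a)=\{u,v\}$ if $a$ lies in the gap $(u,v)$.

**Lemma A.1.** *A generic configuration of slope $a$ is a direct sum of configurations $V_\alpha$ of slopes $\alpha\in S(a)$, with the following property. If a subspace $V'$ meets every $\mathcal A_r$ in dimension at least $L'$, then there are numbers $0\le I'_\alpha\le\dim V_\alpha$ such that*

$$\sum_\alpha I'_\alpha=\dim V',\qquad RL'\le\sum_\alpha\alpha I'_\alpha.$$

*Proof.* Let $I=\dim V$, $L=\dim\mathcal A_r$, and $I'=\dim V'$.

*Case 1: $a(R-a)\ge R$.* The count here parallels one for Kronecker quivers in [16]. Suppose that $L\ge L'>I'L/I$ and $0<I'<I$. For fixed $V'$, the intersection conditions have total codimension

$$RL'(I-I'-L+L')>I'(I-I')\,\frac{a(R-a)}R\ge I'(I-I').$$

The right side is the dimension of the Grassmannian of subspaces $V'$. A generic configuration therefore has no such $V'$. The cases $I'=0$ and $I'=I$ are immediate.

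*Case 2: $a\in[u,v]$ for a gap $(u,v)$.* We claim that a generic configuration is a direct sum $V_u\oplus V_v$ of tight configurations, one of which may be zero.

The claim implies the lemma. In a tight configuration of slope $\alpha$, taking traces against the projection onto $V'$ gives $\sum_r\dim(V'\cap\mathcal A_r)\le\alpha\dim V'$. Apply this to $V'\cap V_v$ and to the projection of $V'$ to $V_u$, and add.

For $a\in[u_0,u_1]=[0,1]$, the subspaces are independent, and the claim is clear.

For $a\in[u_1,u_2]=[1,R/(R-1)]$, the kernel of $[A_1,\dots,A_R]$ has dimension $e=RL-I\le L$. It projects injectively to each block. After changes of basis in the blocks, it is $\{(z,\dots,z):z\in\mathbb C^e\times0\}$. Thus $V$ is the sum of $L-e$ copies of $\mathbb C^R$ and $e$ copies of $\mathbb C^R/\mathbb C\mathbf 1$, each with its coordinate lines. These are tight, with slopes $1$ and $R/(R-1)$.

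Two dualities from [14, 15] give the remaining gaps. Both preserve genericity and direct sums.

- Replace each subspace by its annihilator in $V^*$. This preserves tightness and sends slope $\alpha$ to $R-\alpha$.
- Replace the row space of $[A_1,\dots,A_R]$ by its orthogonal complement. For slopes $\alpha\ge2$, this preserves tightness and sends $\alpha$ to $\alpha/(\alpha-1)$. Indeed, choose orthonormal bases and complete the rows of $[A_1,\dots,A_R]/\sqrt\alpha$ to a unitary matrix. Each block of the added rows has Gram matrix $1-1/\alpha$ times the identity.

For $R\le3$, the two base cases and the first duality cover every gap. For $R\ge4$, the dualities send

$$[u_j,u_{j+1}]\ \to\ [R-u_{j+1},R-u_j]\ \to\ [u_{j+2},u_{j+3}].$$

Induction proves the claim. ∎

The next lemma specializes Schofield's argument [12].

**Lemma A.2.** *For generic $A_r,B_r$, there are subspaces $V'\subseteq\mathbb C^I$ and $W'\subseteq\mathbb C^J$, and integers $L'\ge0$ and $M'$, such that $\dim(V'\cap\mathcal A_r)\ge L'$ and $\dim(W'\cap\mathcal B_r)\ge M'$ for all $r$, and*

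$$\nu\le RL'M'-\dim V'\dim W'.$$

*Proof.* The left kernel of the block product is $\{\Phi\in\mathbb C^{I\times J}:A_r^\top\Phi B_r=0\text{ for all }r\}$. Its generic dimension is $\chi=\nu+IJ-RLM$.

Over the open set where this dimension is attained, the triples $(A,B,\Phi)$ form a vector bundle. It is irreducible and invariant under permutations of $r$. Hence, on a dense open subset, $p=\operatorname{rank}\Phi$ and $\ell=\operatorname{rank}A_r^\top\Phi$ are constant, and $\ell$ does not depend on $r$.

Matrices $\Phi$ of rank $p$ form a set of dimension $p(I+J-p)$. Given $\Phi$, the rank condition on $A_r$ has codimension $(L-\ell)(p-\ell)$. Given both, $B_r$ satisfies $\ell M$ independent linear equations. Therefore

$$\chi\le p(I+J-p)-R(L-\ell)(p-\ell)-R\ell M,$$

which rearranges to

$$\nu\le R(L-\ell)(M-p+\ell)-(I-p)(J-p).$$

Take $V'=\ker\Phi^\top$ and $W'=\ker\Phi$. Then $\dim(V'\cap\mathcal A_r)=L-\ell$. Also, $\Phi\mathcal B_r$ lies in $\operatorname{range}\Phi\cap\ker A_r^\top$, which has dimension $p-\ell$. Hence $\dim(W'\cap\mathcal B_r)\ge M-p+\ell$. ∎

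To prove the theorem, decompose both configurations by Lemma A.1. Let the summands have dimensions $I_\alpha$ and $J_\beta$, where $\alpha\in S(RL/I)$ and $\beta\in S(RM/J)$.

The block product splits as a direct sum over the pairs $(\alpha,\beta)$. In each summand, the number of columns minus the number of rows is $I_\alpha J_\beta(\alpha\beta/R-1)$. This gives a lower bound on $\nu$. The two lemmas give the upper bound $\nu\le\sum I'_\alpha J'_\beta(\alpha\beta/R-1)$, with $0\le I'_\alpha\le I_\alpha$ and $0\le J'_\beta\le J_\beta$. Together they yield

$$\nu=\sum_{\alpha,\beta}I_\alpha J_\beta\,(\alpha\beta/R-1)_+.\tag{A.1}$$

The numbers $R/\beta$ form the set $S(J/M)$, or $\{R,\infty\}$ if $J/M>R$. Suppose that $RL/I$ and $J/M$ lie in no common gap. Then a point of $\Sigma_R$ lies weakly between them, so no two of the numbers $\alpha\beta/R-1$ have opposite signs. Thus $\nu=(RLM-IJ)_+$.

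In a common gap $(u,v)$, only the pair $\alpha=v$, $\beta=R/u$ contributes to (A.1). Comparing dimensions gives

$$I_v=\frac{RL-uI}{v-u},\qquad J_{R/u}=\frac{u(vM-J)}{v-u}.$$

Multiplying their product by $v/u-1$ gives the stated formula. ∎

## Appendix B. Proof of Theorem 3.2

We use the following result, in the form quoted in [1].

**Lemma B.1 ([7, Corollary 2.6]).** *Let $\underline Y=\sum_{r=1}^RA_r\underline G_rB_r^\top\in\mathbb R^{I\times J\times K}$ with generic $A_r$, $B_r$, and $\underline G_r\in\mathbb R^{L\times M\times K}$. If $I\ge LR$, $J\ge MR$, and $K\ge\kappa$, then every decomposition of this size has the same pairs of ranges $(\mathcal A_r,\mathcal B_r)$, up to order.*

**(a)** Suppose that (S) fails. There are matrices $Z_r$, not all zero, with $\sum_r\tilde A_rZ_r\tilde B_r^\top=0$. Add $t(A_rZ_rB_r^\top)\circ h_3$ to $\underline T_r$ for each $r$. The observations are unchanged, and the multilinear ranks are at most $(L,M,\min\{N+1,LM\})$. The SRI moves along a line, because $A$ and $B$ have full column rank.

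Suppose that (S) holds and $\min\{N,K_{\rm M}\}\ge\kappa$. The first $\kappa$ rows of each $P_{\rm M}C_r$ are almost surely independent. Hence the first $\kappa$ bands of the MSI have generic cores in the sense of Lemma B.1. After reordering, every exact fit therefore satisfies

$$\underline{\hat T}_r\in\mathcal A_r\otimes\mathcal B_r\otimes\mathbb R^{K_{\rm H}}\quad\text{for all }r.\tag{B.1}$$

Since $\Gamma$ is injective, the HSI forces $\underline{\hat T}_r=\underline T_r$.

**(b)** If $\hat R>R$, use $t\,h_1\circ h_2\circ h_3$ as an extra term. If $\hat N>N$ and $\hat L>L$, add $t\,h_1\circ b\circ h_3$ to $\underline T_1$, where $0\ne b\in\mathcal B_1$. The case $\hat N>N$, $\hat M>M$ is symmetric.

If $K_{\rm M}<NR$, choose $c_r\in\mathcal C_r$ with $0\ne\sum_rc_r\in\ker P_{\rm M}$. Adding $t\,h_1\circ h_2\circ c_r$ to each $\underline T_r$ preserves the observations and gives ranks at most $(L+1,M+1,N)$.

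**(c)** By (a), (b), and symmetry, it remains to treat the format $(\hat L,M,N,R)$. Let $\mathcal S_r$ be the span of the $I_{\rm M}\times K_{\rm M}$ slices of $\underline T_r\times_3P_{\rm M}$. Define $\hat{\mathcal S}_r$ in the same way for an exact fit.

The slices of the MSI span $\bigoplus_r\mathcal S_r$, which has dimension $MR$. They also lie in $\sum_r\hat{\mathcal S}_r$, and $\dim\hat{\mathcal S}_r\le M$. So $\bigoplus_r\hat{\mathcal S}_r=\bigoplus_r\mathcal S_r$, with all summands of dimension $M$.

Put $q=\lfloor N/2\rfloor$. The $L\times N$ matrices of rank at most $q$ have codimension $(L-q)(N-q)\ge L=M$. Thus, almost surely, every nonzero element of $\mathcal S_r$ has rank greater than $q$.

Since $K_{\rm M}\ge2N$, the spaces $\tilde{\mathcal C}_r$ intersect pairwise in zero. As $A$ is injective, an element of $\bigoplus_r\mathcal S_r$ with two nonzero components has rank at least $2(q+1)>N$. But every element of $\hat{\mathcal S}_r$ has rank at most $N$. So $\hat{\mathcal S}_r$ lies in $\bigcup_s\mathcal S_s$, and hence equals some $\mathcal S_s$.

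After reordering, directness gives $\underline{\hat T}_r\times_3P_{\rm M}=\underline T_r\times_3P_{\rm M}$. This tensor has mode-3 rank $N$, so $P_{\rm M}$ is injective on the range of $\hat C_r$. This implies (B.1), and we conclude as in (a). ∎

## Appendix C. Proof of Proposition 4.3

Give the three mode spaces the inner products $\langle H_i\,\cdot\,,H_i\,\cdot\,\rangle$. Then $\psi$ is a sum of squared norms. Tensor norms change by bounded factors, which affects only constants.

### C.1. The Penalty of One Term

Define

$$\Omega(\underline T)=\inf\big\{\|A\|^2+\|B\|^2+\|C\|^2+\|\underline D\|^2:\ \underline T=[\underline D;A,B,C]\big\},$$

where cores of every size are allowed. In this subsection, $A,B,C$ are the factors of a single term.

We may project each factor onto the corresponding mode range of $\underline T$, rotate its columns, and delete zero columns. None of these steps increases the cost. So the infimum is attained by a core whose size is the multilinear rank of $\underline T$. We call such a minimizing representation *optimal*.

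Rescaling the four factors gives

$$\Omega(s\underline T)=|s|^{1/2}\Omega(\underline T),\qquad4\|\underline T\|^{1/2}\le\Omega(\underline T)\le c\|\underline T\|^{1/2}.$$

Concatenating representations shows that $\Omega$ is subadditive. Hence it is continuous.

Let $\underline T$ have multilinear rank $(L,M,N)$ and mode ranges $\mathcal A,\mathcal B,\mathcal C$. Define $\mathcal E(\underline T)$ from these ranges as in Section 4.2. We split tensors into eight blocks along the ranges and their orthogonal complements, as in [11].

**Lemma C.1.** *There are $c_1,c_2>0$ such that, for all small $\underline\Delta$,*

$$\Omega(\underline T+\underline\Delta)\ge\Omega(\underline T)-c_1\|\underline\Delta\|+c_2\operatorname{dist}(\underline\Delta,\mathcal E(\underline T))^{2/3}.$$

*Proof.* Use orthonormal coordinates whose leading vectors span $\mathcal A,\mathcal B,\mathcal C$. Take an optimal representation of $\underline T+\underline\Delta$. Its factors are bounded. Rotating the columns of $A$, and the core accordingly, we may write

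$$A=\begin{bmatrix}A^0&0\\A'&A''\end{bmatrix},\qquad A^0\in\mathbb R^{L\times L}.$$

Do the same for $B$ and $C$. Let $\underline D^0$ be the leading $L\times M\times N$ block of the core, and let $\underline D'$ be the rest. Let $t^2$ be the sum of the squared norms of $A',A'',B',B'',C',C''$, and $\underline D'$.

The leading block of $\underline T+\underline\Delta$ is $\underline T+\underline\Delta^0=[\underline D^0;A^0,B^0,C^0]$. The singular values of its unfoldings are bounded below, so $A^0,B^0,C^0$ have bounded inverses. Changing $\underline D^0$ by $O(\|\underline\Delta\|)$ thus gives a representation of $\underline T$. Hence

$$\Omega(\underline T+\underline\Delta)\ge\Omega(\underline T)-O(\|\underline\Delta\|)+t^2.\tag{C.1}$$

Put $s^2=\|\underline\Delta\|+t^2$, which is bounded. The block of $\underline\Delta$ in $\mathcal A^\perp\otimes\mathcal B\otimes\mathcal C$ equals

$$(\underline T+\underline\Delta^0)\times_1A'(A^0)^{-1}+O(t^2).$$

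So $\|A'\|=O(s^2)$, and the same holds for $B'$ and $C'$.

The orthogonal complement of $\mathcal E(\underline T)$ consists of the blocks that are perpendicular in at least two modes. In such a block, the contribution of $\underline D^0$ contains two of $A',B',C'$, and is $O(s^4)$. The contribution of $\underline D'$ is $O(t^3)$. Thus $\operatorname{dist}(\underline\Delta,\mathcal E(\underline T))^{2/3}=O(\|\underline\Delta\|+t^2)$. Substituting in (C.1) proves the lemma. ∎

We also need upper bounds. For an optimal representation of $\underline T$, put

$$g(\underline E)=2\langle\underline D,[\underline E;A^\dagger,B^\dagger,C^\dagger]\rangle.$$

As in the preceding proof, the factors and their pseudoinverses are locally bounded over tensors of multilinear rank $(L,M,N)$. The constants below are locally uniform in the same sense. Changing only the core gives

$$\Omega(\underline T+\tau\underline E)\le\Omega(\underline T)+\tau g(\underline E)+c\tau^2\|\underline E\|^2\quad(\underline E\in\mathcal A\otimes\mathcal B\otimes\mathcal C,\ \tau\in\mathbb R).\tag{C.2}$$

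For $\underline E\in\mathcal E(\underline T)$, let $\epsilon$ be its distance from $\mathcal A\otimes\mathcal B\otimes\mathcal C$. Then

$$\Omega'(\underline T;\underline E):=\limsup_{\tau\downarrow0}\frac{\Omega(\underline T+\tau\underline E)-\Omega(\underline T)}\tau\le g(\underline E)+c\,\epsilon.\tag{C.3}$$

To see this for $\epsilon>0$, treat the leading block of $\underline E$ as in (C.2), and append $\sqrt{\tau\epsilon}$ times an identity matrix to each factor. Represent $\tau$ times the block $\underline E^1\in\mathcal A^\perp\otimes\mathcal B\otimes\mathcal C$ by the new core block $\sqrt{\tau/\epsilon}\,\underline E^1\times_2B^\dagger\times_3C^\dagger$. Treat the other two blocks in the same way. The added cost is $O(\tau\epsilon)$.

### C.2. Sufficiency

Let $\mathcal Q$ be a linear map that is injective on $\mathcal E$. Put $\mathcal E_r=0$ for $r>R$, and define

$$\psi^\star=\sum_r\Omega(\underline T_r),\qquad e=\|\mathcal Q(\underline{\hat Y}-\underline Y_{\rm S})\|,\qquad n=\sum_r\operatorname{dist}(\underline{\hat T}_r-\underline T_r,\mathcal E_r)\le d.$$

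Injectivity and the directness of $\mathcal E$ give $d\le c_3(e+n)$.

Apply Lemma C.1 for $r\le R$, and the bound $\Omega(\underline T)\ge4\|\underline T\|^{1/2}$ for $r>R$. Since $z\mapsto z^{2/3}$ is subadditive, for small $d$ we obtain

$$\psi(\theta)\ge\psi^\star-c_1d+c_2n^{2/3}.$$

Choose $\rho$ so small that $c_2n^{2/3}\ge(c_1+1)c_3n$ for $n\le\rho$. With $c_4=(c_1+1)c_3$, it follows that

$$\psi(\theta)\ge\psi^\star+d(\theta)-c_4e\qquad\text{whenever }d(\theta)\le\rho.\tag{C.4}$$

No constant depends on the fitted format.

If $\mathcal H=0$, take $\mathcal Q=\mathcal P$. Minimizers of $F$ on $\{d\le\rho\}$ exist because $\psi$ is coercive. Compare one with the optimal representations of the true terms, padded with zeros. By (C.4),

$$\tfrac12e^2-\sigma e+\lambda(d-c_4e)\le0.$$

Hence $d\le(\sigma+c_4\lambda)^2/(2\lambda)$, and the scene is locally recoverable.

### C.3. Necessity

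Let $\mathcal G$ be the set of full-column-rank triples $(A,B,C)$ at which $\dim\mathcal H$ is minimal. It is Zariski open, and the spaces $\mathcal H$ and $\mathcal E_r$ vary continuously on it. Suppose that $\mathcal H\ne0$ on $\mathcal G$. We construct an open set of scenes at which an invisible direction lowers the penalty.

*Step 1: moving the factors.* At a point of $\mathcal G$, take a nonzero $\underline E=\sum_r\underline E_r\in\mathcal H$, with $\underline E_r\in\mathcal E_r$. We may assume $\underline E_1\ne0$. Choose $\xi_1,\xi_2,\xi_3$ such that $\langle\underline E_1,\xi_1\circ\xi_2\circ\xi_3\rangle=1$ and the vectors $A_1^\top\xi_1$, $B_1^\top\xi_2$, $C_1^\top\xi_3$ are nonzero.

For large $t$, the matrices $G_i=\mathrm{Id}+t\,h_i\xi_i^\top$ are invertible. Their joint action preserves $\ker\mathcal P$, because each $h_i$ is annihilated by its degradation matrix. Hence $(G_1A,G_2B,G_3C)\in\mathcal G$, and its space $\mathcal H$ contains $t^{-3}[\underline E;G_1,G_2,G_3]$.

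As $t\to\infty$, the first component of this tensor tends to $\underline U=h_1\circ h_2\circ h_3$. Along a subsequence, $G_1\mathcal A_1$, $G_2\mathcal B_1$, and $G_3\mathcal C_1$ converge to subspaces $\mathcal A^*\ni h_1$, $\mathcal B^*\ni h_2$, and $\mathcal C^*\ni h_3$.

*Step 2: choosing the first core.* Take $\underline T^0\in\mathcal A^*\otimes\mathcal B^*\otimes\mathcal C^*$ of multilinear rank $(L,M,N)$. For large $s$, the tensor $\underline T^0+s\underline U$ has the same rank. The function $s\mapsto\Omega(\underline T^0+s\underline U)$ is then locally Lipschitz by (C.2), and it tends to infinity. So it has a derivative $\delta>0$ at some point. Let $\underline T^*$ be the corresponding tensor.

Using (C.2) with both signs of $\tau$ gives $g(\underline U)=\delta$ for every optimal representation of $\underline T^*$. Optimal representations are locally bounded, and their limits are optimal because $\Omega$ is continuous. Thus (C.3) gives

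$$\Omega'(\underline T;\underline E')\le-\delta/2$$

for all $\underline T$ of rank $(L,M,N)$ near $\underline T^*$ and all $\underline E'\in\mathcal E(\underline T)$ near $-\underline U$. Fix a large $t$ in the subsequence, and use the transformed factors. Choose the first core so that $\underline T_1$ is near $\underline T^*$, and replace $\underline E$ by $-t^{-3}[\underline E;G_1,G_2,G_3]$.

*Step 3: choosing the other cores.* Take any cores of full multilinear rank for $r\ge2$, and multiply them by a large $\mu$. We have $\Omega'(\mu\underline T;\underline E')=\mu^{-1/2}\Omega'(\underline T;\underline E')$, and (C.3) is locally uniform. Hence

$$\sum_r\Omega'(\underline T_r;\underline E_r)<0.$$

By the continuity of $\mathcal H$, every scene in a neighborhood has some $\underline E\in\mathcal H$ with this property.

Fix such a scene, sufficiently large fitted ranks, and any $\rho>0$. For small $\tau>0$, optimal representations of the terms $\underline T_r+\tau\underline E_r$ form an exact fit with $d\le\rho$ and penalty $\psi^\star-\eta$, where $\eta>0$.

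For $\sigma=0$ and every $\lambda$, each minimizer on $\{d\le\rho\}$ therefore has $\psi\le\psi^\star-\eta$. By the continuity of $\Omega$, its value of $d$ is bounded away from zero, uniformly in $\lambda$. This contradicts Definition 4.1 as $\lambda\to0$. For small $\rho$, inequality (C.4) with $\mathcal Q$ the identity also gives $\|\underline{\hat Y}-\underline Y_{\rm S}\|\ge\eta/c_4$. ∎

## Appendix D. Proof of Theorem 4.2

By Proposition 4.3, it suffices to decide whether $\mathcal H=0$ for generic factors. Write $K=K_{\rm M}$ and $\mathcal C_0=0$. In the block coordinates of Section 4.2, a tensor lies in $\mathcal E$ exactly when $\underline E_{00}=0$ and the fibers of $\underline E_{rs}$ lie in $\mathcal C_r+\mathcal C_s$ for $r\ne s$. Its MSI vanishes exactly when all fibers of all blocks lie in $\ker P_{\rm M}$.

The block-diagonal elements of $\mathcal H$ form a copy of $\ker\Gamma\otimes\ker P_{\rm M}$. So $\mathcal H\ne0$ whenever (S) fails.

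If $K<N$, choose nonzero $c\in\mathcal C_1\cap\ker P_{\rm M}$ and $b\in\mathcal B_1$. Then $h_1\circ b\circ c\in\mathcal H$, which proves (a).

If $K\ge2N$, then $P_{\rm M}$ is injective on every $\mathcal C_r+\mathcal C_s$. All elements of $\mathcal H$ are then block diagonal, and Theorem 3.1 proves (c).

For (b), put $k=K-N$ and $w=K-2k=\gamma K\ge1$. The map $P_{\rm M}$ is injective on each $\mathcal C_r$, so the blocks with an index $0$ vanish in every element of $\mathcal H$. If $I_{\rm H}\ge LR$ and $J_{\rm H}\ge MR$, then $\tilde A$ and $\tilde B$ are injective, and $\mathcal H=0$. It remains to prove the two bounds involving $\gamma R$.

Let $\Lambda_r:\tilde{\mathcal C}_r\to\mathcal C_r$ be the inverse of $P_{\rm M}$, acting on fibers. The MSI condition on an off-diagonal block is equivalent to

$$\underline E_{rs}=(\Lambda_r-\Lambda_s)\underline X_{rs},\tag{D.1}$$

where the fibers of $\underline X_{rs}$ lie in $\tilde{\mathcal C}_r\cap\tilde{\mathcal C}_s$. Define $\mathcal X$ to be the space of block tensors $\underline X\in\mathbb R^{LR\times MR\times K}$ such that

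$$\tilde A\underline X=0,\qquad\underline X\tilde B^\top=0,\qquad\text{the fibers of }\underline X_{rs}\text{ lie in }\tilde{\mathcal C}_r\cap\tilde{\mathcal C}_s\text{ for all }r,s.\tag{D.2}$$

### D.1. The Lower Bound

We may assume (S). Each $\underline X\in\mathcal X$ defines a tensor in $\mathcal E$ by (D.1), with zero diagonal blocks. Its MSI vanishes, and its HSI is

$$\sum_r\tilde A_r\,\Lambda_r\Big(\sum_s\underline X_{rs}\tilde B_s^\top\Big)-\sum_s\Lambda_s\Big(\sum_r\tilde A_r\underline X_{rs}\Big)\tilde B_s^\top=0.$$

If this tensor is zero, then $\underline X$ is block diagonal, and the injectivity of $\Gamma$ gives $\underline X=0$. So $\mathcal X$ embeds in $\mathcal H$.

Assume $I_{\rm H}<\gamma LR$ and $J_{\rm H}<\gamma MR$. Put

$$I'=LR-I_{\rm H}>2kLR/K,\qquad J'=MR-J_{\rm H}>2kMR/K.$$

The first two conditions in (D.2) define the space $\ker\tilde A\otimes\ker\tilde B\otimes\mathbb R^K$, of dimension $I'J'K$. Each $\tilde{\mathcal C}_r$ has codimension $k$. Within this space, the fiber conditions impose at most $kLJ'$ equations per block row and $kMI'$ per block column. Hence

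$$\dim\mathcal X\ge I'J'K-kR(LJ'+MI')>0.$$

### D.2. The Upper Bound

Put $m=\lceil K\sqrt R\rceil$. Since $w\lceil R/K\rceil\le\gamma R+K-1$, the hypothesis $\min\{I_{\rm H}/L,J_{\rm H}/M\}\ge\gamma R+2K\sqrt R$ implies

$$\min\{I_{\rm H}/L,J_{\rm H}/M\}\ge w\lceil R/K\rceil+m\ge1+\lceil\sqrt R\rceil.\tag{D.3}$$

*Step 1: $\mathcal X=0$ implies $\mathcal H=0$.* Take $\underline E\in\mathcal H$, with off-diagonal blocks (D.1). Fix $r$, and let $\Pi_r$ be a projection onto $\mathcal C_r$ that annihilates the other $\mathcal C_s$. Applying $P_{\rm M}\Pi_r$ to the fibers of the vanishing HSI gives

$$\tilde A_r\sum_{s\ne r}\underline X_{rs}\tilde B_s^\top-\sum_{s\ne r}\tilde A_s\underline X_{sr}\tilde B_r^\top+\sum_s\tilde A_s\underline W_s\tilde B_s^\top=0,\tag{D.4}$$

where $\underline W_s=\underline E_{ss}\times_3P_{\rm M}\Pi_r$.

Pass to the quotients by $\operatorname{range}\tilde A_r$ on the left and $\operatorname{range}\tilde B_r$ on the right. This leaves a relation for a generic block Khatri–Rao product with $R-1$ blocks, in dimensions $I_{\rm H}-L$ and $J_{\rm H}-M$. By (D.3) and Theorem 3.1 with $\alpha=\lceil\sqrt{R-1}\rceil$, that product is injective. (For $R=2$ this is immediate.) So $\underline W_s=0$ for $s\ne r$.

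Now take only the right quotient in (D.4). As $\tilde A_r$ is injective, there is a block $\underline X_{rr}$, with fibers in $\tilde{\mathcal C}_r$, such that

$$\sum_{s\ne r}\underline X_{rs}\tilde B_s^\top=-\underline X_{rr}\tilde B_r^\top.$$

These diagonal blocks complete the off-diagonal ones to a tensor $\underline X$ with $\underline X\tilde B^\top=0$. The left quotient gives a second completion $\underline X'$ with $\tilde A\underline X'=0$.

The difference $\underline X-\underline X'$ is block diagonal, and $\tilde A(\underline X-\underline X')\tilde B^\top=0$. Condition (S) holds with $\alpha=\lceil\sqrt R\rceil$, so $\underline X=\underline X'\in\mathcal X$. If $\mathcal X=0$, then $\underline E$ is block diagonal, and (S) gives $\underline E=0$.

*Step 2: eliminating most blocks.* Write $\tilde{\mathcal C}_r=\ker Q_r$, where $Q_r\in\mathbb R^{k\times K}$. Then (D.2) is a linear system whose coefficients are polynomial in $(\tilde A,\tilde B,Q_1,\dots,Q_R)$. The degradation matrices are onto, so generic factors give generic $\tilde A$, $\tilde B$, and $\tilde{\mathcal C}_r$. It therefore suffices to find one choice of $(\tilde A,\tilde B,Q_1,\dots,Q_R)$ with $\mathcal X=0$.

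Divide the materials into $\lceil R/K\rceil$ groups of size at most $K$. Give each group $wL$ rows of $\tilde A$, supported on that group. Choose them so that any $w$ or fewer of the group's block columns are jointly independent. A Vandermonde matrix tensored with the identity does this. Choose $wM$ rows of $\tilde B$ per group in the same way.

Consider the part of $\underline X$ whose block rows lie in one group and whose block columns lie in a different group. Pad it with zero blocks if a group is short. Index its block rows, block columns, and bands by $\mathbb Z_K$, and let intervals be cyclic. Temporarily choose the following $k$ constraints on a fiber $z$:

- In block row $r$, require $z_j=0$ whenever $r\in[j,j+k)$.
- In block column $s$, require $z_j=z_{j+k}$ for $j\in[s,s+k)$.

The groups are disjoint, so these choices concern different matrices $Q_r$.

Fix $s$ and $j\in[s,s+k)$. Block column $s$ is the same in bands $j$ and $j+k$, so it vanishes in the $2k$ block rows $[j,j+2k)$. Only $w$ blocks remain, and $\tilde A\underline X=0$ forces them to vanish. Thus block column $s$ is zero in all bands of $[s,s+2k)$.

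Each band now has $2k$ zero block columns. The equation $\underline X\tilde B^\top=0$ eliminates the other $w$.

This part of $\underline X$ therefore vanishes for generic $Q_r$. Fix $Q_1,\dots,Q_R$ for which this holds for every ordered pair of distinct groups. The space $\mathcal Z_0$ of tensors satisfying the constraints chosen so far is supported on the diagonal pairs of groups. Hence

$$\dim\mathcal Z_0\le RK\cdot LMK\le(mL)(mM).$$

*Step 3: eliminating the rest.* By (D.3), at least $mL$ rows of $\tilde A$ and $mM$ rows of $\tilde B$ remain free. Given $\mathcal Z_t$, choose $a_t$ to maximize the rank $\delta_t$ of $\underline X\mapsto a_t^\top\underline X$ on $\mathcal Z_t$. Let $\mathcal Z_{t+1}$ be the kernel of this map.

Since $\sum_t\delta_t\le\dim\mathcal Z_0$, some $t<mL$ has $\delta_t\le mM$. Use $a_0^\top,\dots,a_{t-1}^\top$ as further rows of $\tilde A$.

There is a matrix $B'$ with $mM$ rows such that right multiplication by $B'^\top$ is injective on $a_t^\top\mathcal Z_t$. Indeed, each new row can be chosen to reduce a nonzero kernel. Use these as further rows of $\tilde B$.

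On $\mathcal Z_t$, the map $\underline X\mapsto a^\top\underline XB'^\top$ has rank $\delta_t$ at $a=a_t$, and hence at least $\delta_t$ for generic $a$. By the maximality of $\delta_t$, it then has the same kernel as $\underline X\mapsto a^\top\underline X$. So if $\underline X\in\mathcal Z_t$ and $\underline XB'^\top=0$, then $a^\top\underline X=0$ for generic $a$, which means $\underline X=0$.

Thus $\mathcal X=0$ for this choice, and hence generically. Step 1 gives $\mathcal H=0$, which proves (b). ∎
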